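# A Strong Converse for Compressed Detection of Polynomially Many Gaussian Anomalies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among $N$ independent Gaussian random variables, a uniformly random set of $K=N^{\theta+o(1)}$, $0<\theta<1$, follows an anomalous Gaussian distribution. Both distributions are fixed and known. Each time-step provides $M=o(N)$ linear observations of a fresh sample. We determine, up to a factor $1+o(1)$, how many time-steps are needed to find all the anomalies with the best non-adaptive sensing matrices. Below this threshold, every choice of matrices and detector makes polynomially many errors with probability approaching one. Above it, an explicit pooling design succeeds. To first order, mixing gives no gain over separate sampling when the anomalous variance is at most the prevalent one. For equal means and $M\to\infty$, it gives a gain exactly when the variance ratio exceeds a critical value, about $5.05$ for $\theta=1/2$.

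## 1 Introduction

Monitoring a large system often means locating the few components whose readings follow an unusual distribution. Cho, Xu and Lai [1] proposed observing linear combinations of the readings and showed that this can improve error exponents over separate sampling. Durgin et al. [2] allowed several mixed observations per time-step. For Gaussian variables and i.i.d. Gaussian sensing matrices, they proved that two algorithms succeed as the number of time-steps tends to infinity. They left quantitative bounds and the design of the matrices open. We determine how far the number of time-steps can be reduced when both the matrices and the algorithm are free.

Several sharp bounds are known for restricted observations. Malloy and Nowak [3] treat separate sampling. For directly observed Gaussian means, exact recovery has the boundary $\sqrt{2\log K}+\sqrt{2\log N}$ [4, 5]. Scarlett and Cevher [6] prove strong converses for i.i.d. matrices. Ramesh, Murthy and Tyagi [7] show that exactly sparse signals need order $(K/M)^2\log(K(N-K))$ time-steps under Gaussian matrices, when $(\log K)^2\le M<K/2$.

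The closest result for arbitrary matrices is due to Ji and Jin [8, Theorem 1.1], who bound the *expected* number of errors in sparse regression. Such a bound does not exclude exact recovery with high probability. With strongly correlated columns, all the errors might be concentrated on one rare event. Ruling this out is our main task. The analogous question for noiseless group testing was settled by Coja-Oghlan et al. [9].

We use the setting of [2]. The vector $X=(X_1,\dots,X_N)$ has independent entries. They follow the *anomalous distribution* $\mathcal D_2$ on a set $\mathfrak K$ of size $K$, and the *prevalent distribution* $\mathcal D_1$ elsewhere. From independent realizations $x_{(\cdot,t)}$ we obtain
$$y_t=\phi_t x_{(\cdot,t)},\qquad \phi_t\in\mathbb R^{M\times N},\quad 1\le t\le T.$$
Throughout, $\mathfrak K$ is uniformly distributed and $K=N^{\theta+o(1)}$ with $\theta\in(0,1)$ fixed. The matrices are known to the detector and *non-adaptive*, meaning deterministic or independent of $\mathfrak K$ and the signals.

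### 1.1 Contributions

We give an explicit threshold $T^*$ for every fixed pair of distinct nondegenerate Gaussian distributions. It is attainable when $M=o(N)$ (Theorem 1), and no non-adaptive matrices can beat it (Theorem 3). We then determine when mixing helps in the cases $\sigma_2\le\sigma_1$ and $\mu_1=\mu_2$ (Corollary 1).

The main technical result is Theorem 2, which makes no incoherence assumption. It also shows that the error exponent in the bound of Ji and Jin holds with high probability for every design.

### 1.2 Organization

Section 2 contains the models, the algorithm and the guarantees. Section 3 evaluates the threshold in examples, and Section 4 concludes.

We write $L=\log N$, and limits are taken as $N\to\infty$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Implicit constants depend only on the fixed parameters.

## 2 Method

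We study Gaussian versions of the two signal models of [2].

**Definition 1 (Signal models).** Fix known $\sigma_1,\sigma_2>0$, and put $\lambda=\sigma_2^2/\sigma_1^2-1$.

1. In JSM-2R, $\mathcal D_i=\mathcal N(\mu_i,\sigma_i^2)$ are fixed, known and distinct. We put $\mu=(\mu_2-\mu_1)/\sigma_1$.
2. In JSM-3R, $\sigma_1\ne\sigma_2$ and $\mathcal D_i=\mathcal N(0,\sigma_i^2)$, and an arbitrary unknown vector $x^C$ is added to every signal. We put $\mu=0$.

After an affine change, $\mathcal D_1=\mathcal N(0,1)$ and $\mathcal D_2=\mathcal N(\mu,1+\lambda)$.

Consider a unit-norm combination that gives weight $\sqrt\ell$ to one variable and otherwise involves prevalent variables. Its density is $p=\mathcal N(\mu\sqrt\ell,1+\lambda\ell)$ if that variable is anomalous, and $q=\mathcal N(0,1)$ otherwise. For $s\in[0,1]$,
$$\psi_s(\ell):=-\log\int p^{1-s}q^s=\frac{s(1-s)\mu^2\ell}{2(1+s\lambda\ell)}+\frac12\log(1+s\lambda\ell)-\frac s2\log(1+\lambda\ell).\tag{1}$$

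**Definition 2 (Threshold).** Let
$$J(\ell)=\max_{0\le s\le1}\frac{\psi_s(\ell)}{s+(1-s)\theta},\qquad \Gamma_M=\sup\sum_jJ(\ell_j),\qquad T^*=\frac{N\log N}{\Gamma_M}.$$
The supremum runs over finite sequences $\ell_j\in[0,1]$ with sum $M$.

By (1), $\gamma:=\sup_{0<\ell\le1}J(\ell)/\ell$ is finite, and $0<MJ(1)\le\Gamma_M\le M\gamma$. Taking $\lfloor M/\ell\rfloor$ copies of $\ell$ and one remainder shows that $\Gamma_M/M\to\gamma$ as $M\to\infty$.

### 2.1 Algorithm

Let $\ell_1,\dots,\ell_k\in(0,1]$ have integer sum $M_0\le M$. By Horn's theorem [10], there is an $M_0\times k$ matrix $A$ with orthonormal rows whose $j$th column has squared norm $\ell_j$. We apply this pattern to groups of variables arranged by residues, as in Chinese remainder group testing [11].

**Algorithm 1 (Cyclic pooling).**

*Input:* a pattern $A$ and a clipping level. *Output:* $\widehat{\mathfrak K}$.

1. Put $\Gamma'=\sum_jJ(\ell_j)$ and $d=\lfloor M/M_0\rfloor$. Choose distinct primes $N_j\ge NJ(\ell_j)/\Gamma'$ that are asymptotic to these lower bounds.
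2. Place the variables in distinct slots $(j,r)$, where $r\in\mathbb Z/N_j\mathbb Z$. Empty slots hold independent $\mathcal N(0,1)$ variables, whose contributions the detector simulates.
3. Let group $h$ consist of the slots $(j,h\bmod N_j)$, $1\le j\le k$. At time $t$, apply $A$ to each group with $(t-1)d<h\le td$.
4. For a variable in a slot $(j,r)$, take the inner product of each of its group outputs with the normalized $j$th column of $A$. Evaluate the clipped function $\log(p/q)$, with $\ell=\ell_j$, at these numbers and add the results.
5. Return the variables whose total exceeds $(1-\theta)L$.

The matrices are determined by $A$ and $k$ integers, so they need not be stored individually.

### 2.2 Theoretical Guarantees

We first show that the threshold is attainable.

**Theorem 1.** *Let $M=o(N)$, fix $\varepsilon\in(0,1)$, and let $T\ge(1+\varepsilon)T^*$. For JSM-2R, Algorithm 1 with suitable inputs recovers $\mathfrak K$ with probability approaching one. For JSM-3R, a version with repeated matrices does so uniformly in $x^C$.*

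*Proof.* We may take $T=\lceil(1+\varepsilon)T^*\rceil$. By passing to subsequences, we may assume that $M$ is constant or tends to infinity. In either case some fixed pattern satisfies $dT\Gamma'\ge(1+\varepsilon/2)NL$. The primes in step 1 exist by the prime number theorem.

The groups used at one time-step are disjoint because $d=o(N)$. A slot $(j,r)$ lies in $O(L)$ groups, and in at least $(1+\varepsilon/3)L/J(\ell_j)$ groups. Since $dT=O(NL)$, the Chinese remainder theorem shows that two slots share at most one group.

Fix an integer $r_0>1/(1-\theta)$. The probability that some variable shares groups with $r_0$ or more other anomalies is at most $N\cdot O(LK/N)^{r_0}=o(1)$. Condition on a set $\mathfrak K$ for which this does not happen.

Let $s$ attain $J(\ell_j)$, and let $f$ be the clipped log-likelihood ratio. As the clipping level grows, both $\mathbb E_pe^{-sf}$ and $\mathbb E_qe^{(1-s)f}$ tend to $e^{-\psi_s(\ell_j)}$ by dominated convergence. Fix a sufficiently large level. A variable's group outputs are independent, and the groups containing other anomalies change its Chernoff bound by only a constant factor. Its miss and false alarm probabilities are therefore at most constant multiples of, respectively,
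$$N^{s(1-\theta)-(1+\varepsilon/4)(s+(1-s)\theta)}\le N^{-\theta-\varepsilon\theta/4},$$
$$N^{-(1-s)(1-\theta)-(1+\varepsilon/4)(s+(1-s)\theta)}\le N^{-1-\varepsilon\theta/4}.$$
A union bound proves the first claim.

For JSM-3R, use each matrix $\nu$ times. Take $\nu-1$ orthonormal combinations of the outputs, each with coefficients summing to zero. These are independent copies of the output with $x^C=0$. The argument above applies with a loss of $\nu/(\nu-1)$, which the slack absorbs for a large fixed $\nu$. ∎

The lower bound needs two lemmas. The first says that a set with many plausible neighbors cannot be captured by a short list.

Fix $K'\in\{K-1,K+1\}$, $a\in(0,1]$, and positive densities $p_S$ for all sets $S$ of size $K$ or $K'$. For $|S|=K$, call an index $n$ *doubtful* for $(S,y)$ if $S'=S\triangle\{n\}$ has size $K'$ and
$$p_{S'}(y)\Big/\binom N{K'}\ \ge\ a\,p_S(y)\Big/\binom NK.$$

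**Lemma 1.** *Let $Y\sim p_{\mathfrak K}$, and let $H^*$ count the doubtful indices for $(\mathfrak K,Y)$. If $\mathcal L(Y)$ is a list of at most $e^m$ sets of size $K$, then*
$$\mathbb E\big[H^*\,1\{\mathfrak K\in\mathcal L(Y)\}\big]\le a^{-1}\log_2\big((N+1)e^m\big).$$

*Proof.* Fix $y$ and put $\pi(S)=p_S(y)/\binom N{|S|}$. Let $\mathcal A$ consist of the list and its neighbors of size $K'$ in the discrete cube, so that $|\mathcal A|\le(N+1)e^m$. Any $r$ vertices of the cube span at most $\frac12r\log_2r$ edges [12]. Applying this to the level sets of $\pi$ in $\mathcal A$ gives
$$a\sum_{S\in\mathcal L(y)}\pi(S)H^*(S,y)\le\sum_{\text{edges }SS'\text{ in }\mathcal A}\min\{\pi(S),\pi(S')\}\le\tfrac12\log_2\big((N+1)e^m\big)\sum_{S\in\mathcal A}\pi(S).$$
Now integrate over $y$. The last sum has integral at most $2$. ∎

Let $z$ be a standard Gaussian vector. Write $\Lambda[\alpha,\Delta]$ for the log-density of $\mathcal N(\alpha,I+\Delta)$ with respect to $\mathcal N(0,I)$, evaluated at $z$. The analogue of (1) for $p=\mathcal N(g,I+\lambda D)$ and $q=\mathcal N(0,I)$ is
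$$\Psi(s;g,D)=\tfrac{s(1-s)}2\langle g,(I+s\lambda D)^{-1}g\rangle+\tfrac12\operatorname{tr}\big[\log(I+s\lambda D)-s\log(I+\lambda D)\big].$$
We give pairs $(\alpha,\Delta)$ the norm $|\alpha|+\|\Delta\|_F$.

**Lemma 2.** *On pairs of norm $O(\sqrt L)$, the following maps are $O(L)$-Lipschitz:*

1. *$(\alpha,\Delta)\mapsto\Lambda[\alpha,\Delta]$, in root mean square, when the spectrum of $I+\Delta$ lies in a fixed compact subinterval of $(0,\infty)$;*
2. *$(g,D)\mapsto\Psi(s;g,D)$, uniformly in $s\in[0,1]$, when $0\preceq D\preceq I$.*

*Proof.* Put $V=(I+\Delta)^{-1}$ and $h(x)=x/(1+x)-\log(1+x)$. Then
$$\Lambda[\alpha,\Delta]=\tfrac12\big(\langle z,(I-V)z\rangle-\operatorname{tr}(I-V)\big)+\langle V\alpha,z\rangle-\tfrac12\langle\alpha,V\alpha\rangle+\tfrac12\operatorname{tr}h(\Delta).$$
The resolvent identity gives $\|V-V'\|_F=O(\|\Delta-\Delta'\|_F)$, which handles the first three terms. Since $h'(0)=0$, differentiation along the segment gives
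$$|\operatorname{tr}h(\Delta)-\operatorname{tr}h(\Delta')|=O(\sqrt L)\,\|\Delta-\Delta'\|_F.$$
The same estimates apply to $\Psi$, whose trace term also involves a function with zero derivative at $0$. ∎

We also use two standard consequences of Gaussian hypercontractivity [13, Chapters 5 and 6].

**(G1)** Let $\Pi,\Pi'$ be orthogonal projections with $\|\Pi\Pi'\|\le\kappa$. If the events $E,E'$ are determined by $\Pi z,\Pi'z$ respectively, then $\mathbb P(E\cap E')\le(\mathbb P(E)\mathbb P(E'))^{1/(1+\kappa)}$.

**(G2)** A polynomial $f(z)$ of degree at most two satisfies $\mathbb P(|f|>x(\mathbb Ef^2)^{1/2})\le C_0e^{-c_0x}$, with absolute constants $C_0,c_0>0$.

The next theorem is a lower bound for a general Gaussian model.

**Theorem 2.** *Fix $\lambda>-1$, $c>0$ and $0<\eta'<\eta$. Let $g_n$ be vectors and $D_n\succeq0$ matrices, in any finite dimension, with*
$$\sum_{n=1}^ND_n\preceq I,\qquad\sum_{n=1}^N\big(|g_n|^2+\operatorname{tr}D_n\big)=O(NL).$$
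*Put $g_S=\sum_{n\in S}g_n$ and $\Sigma_S=I+\lambda\sum_{n\in S}D_n$, and let $Y\sim\mathcal N(g_{\mathfrak K},\Sigma_{\mathfrak K})$. Suppose that at least $cN$ indices satisfy*
$$\Psi(s;g_n,D_n)\le\big(s+(1-s)\theta-\eta\big)L\qquad\text{for all }s\in[0,1].\tag{2}$$
*Then every detector satisfies $\mathbb P\big(|\widehat{\mathfrak K}(Y)\triangle\mathfrak K|\le N^{\eta'}\big)\to0$.*

The proof sorts directions by how many variables share them. The most widely shared directions span a small subspace, and we pay for their information by allowing a list. In the remaining directions, a multiscale second moment argument finds many doubtful indices. That type of argument comes from the study of generalized random energy models [14].

*Proof.* It suffices to treat deterministic detectors. Write $Y=g_{\mathfrak K}+\Sigma_{\mathfrak K}^{1/2}z$, with $z$ independent of $\mathfrak K$. Fix an integer $B>\max\{2,2/\eta\}$.

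**Spectral blocks.** Let $G=\sum_ng_ng_n^{\mathsf T}$. Let $Q_1,\dots,Q_B$ be its spectral projections for the following ranges of eigenvalues:

- $(N^{1-1/B},\infty)$ for $b=1$;
- $(N^{1-b/B},N^{1-(b-1)/B}]$ for $1<b<B$;
- $[0,N^{1/B}]$ for $b=B$.

Since $\operatorname{tr}G=O(NL)$,
$$\operatorname{rank}(Q_1+\dots+Q_b)=O(LN^{b/B}),\qquad b<B.\tag{3}$$
In particular, $\sum_n\operatorname{tr}((I-Q_B)D_n)=O(LN^{1-1/B})$. By Markov's inequality, at least $cN/2$ indices satisfy (2) together with
$$|g_n|^2+\operatorname{tr}D_n=O(L),\qquad\operatorname{tr}((I-Q_B)D_n)\le N^{-1/(2B)}.$$
Call this set of indices $R$.

Put $G_{n,b}=Q_b(g_ng_n^{\mathsf T}+D_n)Q_b$. Let $\Pi_{n,b}\preceq Q_b$ be its spectral projection for eigenvalues at least $L^{-11}$. Define
$$\hat g_n=\sum_b\Pi_{n,b}g_n,\qquad\hat D_n=\Pi_{n,B}D_n\Pi_{n,B}.$$
We have $|g_n-\hat g_n|^2\le BL^{-11}$ and
$$\|D_n-\hat D_n\|_F^2\le4\|(I-\Pi_{n,B})D_n\|_F^2\le4\operatorname{tr}((I-Q_B)D_n)+4L^{-11}\operatorname{tr}D_n.$$
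Thus, for $n\in R$,
$$|g_n-\hat g_n|+\|D_n-\hat D_n\|_F=O(L^{-5}).\tag{4}$$

Say that $n,n'$ are *linked in block $b$* if $\|\Pi_{n,b}\Pi_{n',b}\|>L^{-2}$. For $n\in R$, the rank of $\Pi_{n,b}$ is $O(L^{12})$. For $b\ge2$,
$$\sum_{n'}\Pi_{n',b}\preceq L^{11}\sum_{n'}G_{n',b}\preceq2L^{11}N^{1-(b-1)/B}I.$$
Summing $\|\Pi_{n,b}\Pi_{n',b}\|^2\le\operatorname{tr}(\Pi_{n,b}\Pi_{n',b})$ over $n'$ therefore gives
$$\#\{n':n'\text{ is linked to }n\text{ in block }b\}\le N^{1-(b-1)/B+o(1)}.\tag{5}$$

**Choice of a side.** By (2), (4) and Lemma 2, the function
$$F_n(s)=(s+(1-s)\theta)L-\Psi(s;\hat g_n,\hat D_n)$$
is at least $\eta L-1$ on $[0,1]$ for $n\in R$. Let $s_n^*$ be a minimizer.

*Anomalous case.* If $s_n^*\le1/2$ for at least half of $R$, keep only those indices. Put $\iota=1$, $K'=K-1$, $\vartheta=\theta$, $\tau=-(1-\theta)L$ and $s_n=s_n^*$. Read $\pm$ as $-$ below.

*Prevalent case.* Otherwise keep only the indices with $s_n^*>1/2$. Put $\iota=0$, $K'=K+1$, $\vartheta=1$, $\tau=(1-\theta)L$ and $s_n=1-s_n^*$. Read $\pm$ as $+$ below.

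Call $n$ *eligible* if $1\{n\in\mathfrak K\}=\iota$. In both cases the eligible indices form a uniformly random set of size $N^{\vartheta+o(1)}$, and
$$s_n\le\tfrac12,\qquad\log\Big[\binom N{K'}\Big/\binom NK\Big]=\tau+o(L).\tag{6}$$

**Events for one index.** Let $W_n=(I+\iota\lambda\hat D_n)^{-1/2}$. This matrix is the identity on the kernel of $\Pi_{n,B}$. Hence
$$\Lambda_n:=\Lambda[\pm W_n\hat g_n,\ \pm\lambda W_n\hat D_nW_n]=\sum_{b=1}^B\Lambda_{n,b},$$
where
$$\Lambda_{n,b}=\Lambda[\pm\Pi_{n,b}g_n,0]\quad(b<B),\qquad\Lambda_{n,B}=\Lambda[\pm W_n\Pi_{n,B}g_n,\ \pm\lambda W_n\hat D_nW_n].$$
The term $\Lambda_{n,b}$ depends only on $\Pi_{n,b}z$, so the terms are independent.

Take $p=\mathcal N(\hat g_n,I+\lambda\hat D_n)$ and $q=\mathcal N(0,I)$. Then $\Lambda_n$ has the law of $\log(q/p)$ under $p$ in the anomalous case, and of $\log(p/q)$ under $q$ in the prevalent case. Consequently the function
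$$s\mapsto\vartheta L-s\tau+\log\mathbb Ee^{s\Lambda_n}$$
equals $F_n(s)$ or $F_n(1-s)$, respectively. It is minimized over $[0,1]$ at $s_n$, with value at least $\eta L-1$.

Tilt the law of $z$ by $e^{s_n\Lambda_n}$, and let $m_{n,b}$ be the tilted mean of $\Lambda_{n,b}$. The first-order conditions at $s_n<1$ give
$$\sum_bm_{n,b}\ge\tau,\qquad s_n\sum_bm_{n,b}=s_n\tau.$$
For $b<B$ we have $m_{n,b}=(s_n-\frac12)|\Pi_{n,b}g_n|^2\le0$. This is the reason for the choice of side, and it implies
$$\sum_{b>b_0}m_{n,b}\ge\tau\qquad\text{for every }b_0<B.\tag{7}$$

The tilted law is Gaussian, with covariance of bounded norm and mean of norm $O(\sqrt L)$. Thus $\Lambda_{n,b}$ has tilted variance $O(L)$, and the event
$$E_{n,b}=\{|\Lambda_{n,b}-m_{n,b}|\le L^{2/3}\}$$
has tilted probability at least $1/2$. Undoing the tilt gives
$$\prod_b\mathbb P(E_{n,b})\ge2^{-B}e^{-s_n\tau-BL^{2/3}}\,\mathbb Ee^{s_n\Lambda_n}\ge N^{\eta-\vartheta-o(1)}.$$

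Each factor is therefore at least $1/N$ for large $N$. Sort the indices into $O(L^B)$ classes by the dyadic sizes of these factors, and replace $R$ by the largest class. Then $|R|=N^{1-o(1)}$, and there are numbers $q_b\ge0$ such that
$$N^{-q_b}\le\mathbb P(E_{n,b})\le2N^{-q_b}\quad(n\in R),\qquad\sum_bq_b\le\vartheta-\eta+o(1).\tag{8}$$

**Choice of a cut.** Let $b_0$ maximize $q_1+\dots+q_b-b/B$ over $2\le b\le B$. The value at $b=2$ is at least $-2/B$, while the value at $b=B$ is at most $-\eta+o(1)$. Hence $2\le b_0<B$, and
$$q_1+\dots+q_{b_0}\ge\frac{b_0-2}B,\qquad q_{b_0+1}+\dots+q_b\le\frac{b-b_0}B\quad(b>b_0).\tag{9}$$
None of the choices made so far depends on $\mathfrak K$ or $z$.

**Second moment.** Put $E_n=\bigcap_{b>b_0}E_{n,b}$. Let $H$ count the eligible $n\in R$ for which $E_n$ occurs. By (8) and (9),
$$\mathbb EH\ge N^{\eta+(b_0-2)/B-o(1)}.\tag{10}$$

The vectors $Q_bz$ are independent, so $\mathbb P(E_n\cap E_{n'})$ factors over the blocks. In a block where $n,n'$ are not linked, (G1) bounds the factor by $e^{2/L}\,\mathbb P(E_{n,b})\mathbb P(E_{n',b})$. If the pair has no linked block after $b_0$, it follows that
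$$\mathbb P(E_n\cap E_{n'})\le(1+o(1))\,\mathbb P(E_n)\mathbb P(E_{n'}).$$
If its last linked block is $b>b_0$, drop the conditions on $n'$ in blocks $b_0+1,\dots,b$. Then (8) and (9) give
$$\mathbb P(E_n\cap E_{n'})\le(1+o(1))\,N^{(b-b_0)/B}\,\mathbb P(E_n)\mathbb P(E_{n'}).$$

By (5), pairs of the latter kind form at most a fraction $N^{-(b-1)/B+o(1)}$ of $R^2$. The probabilities $\mathbb P(E_n)$ agree within a factor $2^B$. So the relative contribution of these pairs is at most $N^{-(b_0-1)/B+o(1)}=o(1)$.

Eligibility is independent of $z$ and negatively correlated between distinct indices. Thus $\mathbb EH^2\le\mathbb EH+(1+o(1))(\mathbb EH)^2$, and $H/\mathbb EH\to1$ in probability.

**Doubtful indices.** Put $Q=\sum_{b>b_0}Q_b$. Consider the auxiliary model
$$p_S=\mathcal N(Qg_S,\Sigma_S),\qquad Y'=Qg_{\mathfrak K}+\Sigma_{\mathfrak K}^{1/2}z.$$
Write $U=\Sigma_{\mathfrak K}^{-1/2}$. For eligible $n\in R$ we compare the two quantities
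$$\log\frac{p_{\mathfrak K\triangle\{n\}}(Y')}{p_{\mathfrak K}(Y')}=\Lambda[\pm UQg_n,\ \pm\lambda UD_nU],\tag{11}$$
$$\sum_{b>b_0}\Lambda_{n,b}=\Lambda[\pm W_nQ\hat g_n,\ \pm\lambda W_n\hat D_nW_n].\tag{12}$$

Condition on $n$ being eligible, and put $D'=\sum_{j\in\mathfrak K\setminus\{n\}}D_j$. Since $0\preceq D'\preceq I$, every fixed vector $x$ satisfies
$$\mathbb E|D'x|^2\le\mathbb E\langle x,D'x\rangle\le\tfrac K{N-1}|x|^2.$$
Moreover, $\Sigma_{\mathfrak K}-W_n^{-2}=\lambda D'+\iota\lambda(D_n-\hat D_n)$, and
$$U-W_n=\frac1\pi\int_0^\infty(\Sigma_{\mathfrak K}+u)^{-1}(W_n^{-2}-\Sigma_{\mathfrak K})(W_n^{-2}+u)^{-1}\frac{du}{\sqrt u}.$$
The spectra of $\Sigma_{\mathfrak K}$ and $W_n^{-2}$ lie between $1$ and $1+\lambda$. Minkowski's inequality and (4) therefore give
$$\big(\mathbb E|(U-W_n)x|^2\big)^{1/2}=O(L^{-5})|x|.$$
Apply this to $Q\hat g_n$ and to the columns of $\hat D_n$, and use (4) again. The parameter pairs in (11) and (12) then differ by $O(L^{-9/2})$ in root mean square.

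Call an eligible $n\in R$ *exceptional* if these pairs differ by more than $L^{-3}$. Given eligibility, this has probability $o(1)$, and it depends only on $\mathfrak K$. So the expected number of exceptional indices counted by $H$ is $o(\mathbb EH)$.

For the other indices, condition on $\mathfrak K$. Lemma 2 bounds the root mean square difference of (11) and (12) by $O(L^{-2})$. By (G2) and a union bound, all these differences are at most $1$ with probability approaching one.

On $E_n$, the sum (12) is at least $\tau-BL^{2/3}$ by (7). In view of (6), there is thus a deterministic $a=N^{-o(1)}$ for which the number $H^*$ of doubtful indices for $(\mathfrak K,Y')$ satisfies
$$\mathbb P(H^*\ge\mathbb EH/2)\to1.\tag{13}$$

**From a detector to a list.** The difference $Y-Y'=(I-Q)g_{\mathfrak K}$ has norm at most $N^2$. By (3), it lies in a fixed subspace of dimension $O(LN^{b_0/B})$. Take a $1/N$-net of the ball of radius $N^2$ in that subspace, with at most $\exp(N^{b_0/B+o(1)})$ points.

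Let $\mathcal L(Y')$ contain all $K$-sets within Hamming distance $N^{\eta'}$ of $\widehat{\mathfrak K}(Y'+x)$ for some net point $x$. Its size is at most $e^m$, where
$$m\le N^{b_0/B+o(1)}+N^{\eta'+o(1)}.$$
Given $\mathfrak K$, take the net point $x$ nearest to $Y-Y'$. The laws of $Y$ and $Y'+x$ are within $O(1/N)$ in total variation. Lemma 1 and (13) now give
$$\mathbb P\big(|\widehat{\mathfrak K}(Y)\triangle\mathfrak K|\le N^{\eta'}\big)\le\mathbb P(\mathfrak K\in\mathcal L(Y'))+o(1)\le O\Big(\frac{m+L}{a\,\mathbb EH}\Big)+o(1).$$
This tends to zero by (10), because $\eta>2/B$, $\eta>\eta'$ and $b_0\ge2$. ∎

We can now show that Theorem 1 cannot be improved.

**Theorem 3.** *Let $1\le M\le N$, fix $\varepsilon\in(0,1)$, and let $T\le(1-\varepsilon)T^*$. For JSM-2R, every choice of non-adaptive sensing matrices and every detector satisfy*
$$\mathbb P\big(|\widehat{\mathfrak K}\triangle\mathfrak K|>N^{\varepsilon\theta/2}\big)\to1.$$
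*The same holds for JSM-3R with $x^C=0$, even if the detector is told that $x^C=0$.*

*Proof.* It suffices to treat every sequence of deterministic matrices. This gives uniform convergence, and random matrices follow by conditioning. Enlarging a row space can only help the detector, so assume that each $\phi_t$ has rank $M$. After an invertible change of $y_t$, its rows are orthonormal.

Stack the observations in $\mathbb R^{MT}$. Let $v_{t,n}$ be the $n$th column of $\phi_t$, placed in the $t$th block, and put
$$\ell_{t,n}=|v_{t,n}|^2,\qquad g_n=\mu\sum_tv_{t,n},\qquad D_n=\sum_tv_{t,n}v_{t,n}^{\mathsf T}.$$
This is the model of Theorem 2, with $\sum_nD_n=I$. Its second assumption holds because $MT\le NL/J(1)$.

Since $\ell_{t,n}\in[0,1]$ and $\sum_n\ell_{t,n}=M$,
$$\sum_n\sum_tJ(\ell_{t,n})\le T\Gamma_M\le(1-\varepsilon)NL.\tag{14}$$
Hence at least $\varepsilon N/3$ indices have $\sum_tJ(\ell_{t,n})\le(1-2\varepsilon/3)L$. For these indices,
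$$\Psi(s;g_n,D_n)=\sum_t\psi_s(\ell_{t,n})\le(1-2\varepsilon/3)(s+(1-s)\theta)L.$$
Thus (2) holds with $\eta=2\varepsilon\theta/3$, and Theorem 2 applies. ∎

## 3 Examples

### 3.1 When to Mix

In separate sampling, each row of $\phi_t$ has at most one nonzero entry. For $M=o(N)$, the proofs of Theorems 1 and 3, with $A=[1]$ and $\ell_{t,n}\in\{0,1\}$, show that its threshold is
$$T_{\rm sep}=\frac{N\log N}{MJ(1)}.$$

**Corollary 1.** *Let $M=o(N)$ and $\rho=\sigma_2^2/\sigma_1^2$.*

1. *If $\rho\le1$, then $T^*=T_{\rm sep}$. For $\rho=1$, both equal $2(1+\sqrt\theta)^2N\log N/(\mu^2M)$.*
2. *Let $\mu=0$. There is a number $\rho^*(\theta)>1$ such that $T^*=T_{\rm sep}$ for $1<\rho\le\rho^*$. For $\rho>\rho^*$ and $M\to\infty$, the ratio $T_{\rm sep}/T^*$ has a limit greater than one. This limit has order $\rho/\log\rho$ as $\rho\to\infty$.*

*Proof.* Let $\lambda\le0$. The first term of (1), divided by $\ell$, is nondecreasing in $\ell$. The other two terms sum to $\frac12\sum_{k\ge2}(s-s^k)(-\lambda\ell)^k/k$. Hence $J(\ell)/\ell$ is nondecreasing and $\Gamma_M=MJ(1)$. The formula for $\lambda=0$ follows from
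$$\min_{0<s<1}\Big(\frac1{1-s}+\frac\theta s\Big)=(1+\sqrt\theta)^2.$$

Now let $\mu=0$ and $\lambda>0$. Then $J(\ell)=j(u)$, where $u=\lambda\ell$ and the function $j$ depends only on $\theta$. Put
$$k(x)=\tfrac12(x-1-\log x),\qquad v=\frac{1+u}{1+su},\qquad w=\frac1{1+su}.$$
Direct calculation gives $\psi_s=sk(v)+(1-s)k(w)$ and $\partial_s\psi_s=k(v)-k(w)$. The maximizing $s$ is interior, and there we obtain
$$k(v)=j,\qquad k(w)=\theta j,\qquad u=v/w-1,\qquad w<1<v.\tag{15}$$

As $j$ increases from $0$ to $\infty$, $v$ increases from $1$ to $\infty$ and $w$ decreases from $1$ to $0$. Differentiating (15) gives
$$\frac{d\log u}{d\log j}=\frac v{v-w}\Big(\frac{\log w}{w-1}-\frac{\log v}{v-1}\Big)=\int_0^\infty\frac{v\,dr}{(1+r)(v+r)(w+r)}.\tag{16}$$
The integral increases strictly from $1/2$ to $\infty$, so it equals one at a single point $u^*$. Thus $j(u)/u$ increases strictly up to $u^*$ and decreases strictly afterwards.

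Put $\rho^*=1+u^*$. If $\lambda\le u^*$, then $\gamma=J(1)$. Otherwise
$$\frac\gamma{J(1)}=\frac{\lambda\,j(u^*)}{u^*\,j(\lambda)}>1.$$
Finally, (15) gives $j(\lambda)\sim\log\lambda/(2\theta)$ as $\lambda\to\infty$. ∎

Above the critical ratio, a design that is optimal for large $M$ dilutes each anomaly until its observed variance ratio is $\rho^*$. Solving (15) and (16) numerically gives $\rho^*(1/2)\approx5.05$.

### 3.2 Gaussian Matrices

For $\mu=0$, formula (1) gives $J(\ell)=O(\ell^2)$. The i.i.d. Gaussian matrices of [2] have $\mathbb E\ell_{t,n}^2=M(M+2)/(N(N+2))$. If $M=o(N)$ and $T=O(T^*)$, the left side of (14) therefore has expectation $O(ML)=o(NL)$.

The proof of Theorem 3 then applies with probability approaching one over the matrices. Thus, for equal means, these matrices fail at every constant multiple of the optimal number of time-steps, whatever the detector.

### 3.3 Sparse Regression

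Taking $D_n=0$ in Theorem 2 gives the model $Y=A1_{\mathfrak K}+z$, where $A$ is now any matrix with columns $g_n$. The averaging argument after (14) shows that the probability of exact recovery tends to zero whenever
$$\frac1N\|A\|_F^2\le(1-\varepsilon)\big(\sqrt{2\log K}+\sqrt{2\log N}\big)^2.$$
So no correlation structure or allocation of column norms improves on the orthogonal boundary.

If every $|g_n|^2=2rL$, with $1-\theta<r<(1+\sqrt\theta)^2$, then (2) holds with
$$\eta=\theta-\frac{(r-1+\theta)^2}{4r}.$$
This is the exponent in the expectation bound of [8]. By Theorem 2, every detector makes at least $N^{\eta-o(1)}$ errors with probability approaching one.

## 4 Conclusion

For fixed Gaussian distributions, $K=N^{\theta+o(1)}$ with $0<\theta<1$, and $M=o(N)$, the best non-adaptive sensing matrices need $(1+o(1))N\log N/\Gamma_M$ time-steps. The success probability passes from zero to one at this threshold.

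The lower bound uses Gaussian structure to remove shared directions and to decouple the remaining ones. We have not proved an analogue for other distributions. Adaptive matrices, and attainability of the threshold when $M$ is proportional to $N$, are also outside our results.

## References

1. M. Cho, W. Xu, L. Lai. Compressed hypothesis testing: to mix or not to mix? arXiv:1609.07528.
2. N. Durgin, R. Grotheer, C. Huang, S. Li, A. Ma, D. Needell, J. Qin. Compressed anomaly detection with multiple mixed observations. arXiv:1801.10264.
3. M. Malloy, R. Nowak. Sequential testing for sparse recovery. arXiv:1212.1801.
4. C. Butucea, M. Ndaoud, N. Stepanova, A. Tsybakov. Variable selection with Hamming loss. *Ann. Statist.* 46 (2018).
5. Z. Gao, S. Stoev. Fundamental limits of exact support recovery in high dimensions. arXiv:1811.05124.
6. J. Scarlett, V. Cevher. Limits on support recovery with probabilistic models: an information-theoretic framework. arXiv:1501.07440.
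7. L. Ramesh, C. R. Murthy, H. Tyagi. Sample-measurement tradeoff in support recovery under a subgaussian prior. arXiv:1912.11247.
8. P. Ji, J. Jin. UPS delivers optimal phase diagram in high-dimensional variable selection. *Ann. Statist.* 40 (2012), 73–103.
9. A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, P. Loick. Optimal group testing. *Combin. Probab. Comput.* 30 (2021).
10. A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. *Amer. J. Math.* 76 (1954).
11. D. Eppstein, M. Goodrich, D. Hirschberg. Improved combinatorial group testing algorithms for real-world problem sizes. *SIAM J. Comput.* 36 (2007).
12. S. Hart. A note on the edges of the $n$-cube. *Discrete Math.* 14 (1976).
13. S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.
14. N. Kistler. Derrida's random energy models: from spin glasses to the extremes of correlated random fields. In *Correlated Random Systems: Five Different Methods*, Springer, 2015.
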